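\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\lb}{\bar\ell}

\title[The cost of all quantile oriented sensitivity indices]
{The cost of estimating all first order quantile oriented sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a black-box model with $k\ge2$ independent inputs of known law and an
output with second moment at most one. At a fixed quantile level, we want to estimate
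each of the $k$ first order quantile oriented sensitivity indices from one common set
of runs. For each index, the error multiplied by the denominator of the index should
be at most $\eps$ with probability $3/4$. We prove that for small $\eps$ the optimal
worst-case number of adaptively chosen runs is of order
$\eps^{-2}\log(1/\eps)\min\{\sqrt k,\log(1/\eps)\}$, uniformly in $k$. We also find
the exact order for designs fixed in advance.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of a sensitivity study is usually to compare the inputs of a model
$Y=f(X_1,\dots,X_k)$. One therefore needs an index for every input. Since each run of
$f$ may be expensive, one would like the same runs to serve all of them. For the first
order Sobol indices
\[
\frac{\var(\E(Y\mid X_i))}{\var(Y)},\qquad i=1,\dots,k,
\]
this is achieved by replicated designs \cite{MJ,TP}, which reach the Monte Carlo rate
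with a number of runs that does not depend on $k$.

Fort, Klein and Rachdi \cite{FKR} replaced the variance by the minimum of a contrast.
The contrast of the $\alpha$-quantile leads to \emph{quantile oriented sensitivity
analysis} (QOSA). Maume-Deschamps and Niang \cite{MN} gave a kernel estimator of the
QOSA indices which uses the same two $n$-samples for every input. They stated a central
limit theorem at rate $\sqrt n$ for any fixed continuous square integrable output, with
a proof that treats the estimated quantiles as exact. Other estimators based on
independent samples are given in \cite{BFIL,EM}.

Here we ask how much of this can be guaranteed by any method: all $k$ indices, one set
of runs, and no assumption beyond a bound on the second moment. We let the runs be
placed anywhere, and require accuracy $\eps$ with probability $3/4$ for each index, in
the worst case over $f$. For independent inputs of known law and a fixed level
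$\alpha$, Theorem \ref{thm:main} shows that the optimal number of runs is of order
\[
\eps^{-2}\log(1/\eps)\,\min\{\sqrt k,\ \log(1/\eps)\}.
\]
Thus the cost grows like $\sqrt k$ until $k$ reaches $\log^2(1/\eps)$, and then stops
growing. In particular, the best accuracy that $n$ runs can guarantee uniformly in $k$
is of order $(\log n)/\sqrt n$.

The closest earlier work concerns a single nested expectation whose outer function has
a kink. Multilevel Monte Carlo \cite{Giles,GG} is the standard tool there. Matching
upper and lower bounds, for adaptive and for preassigned sampling, are due to
Dewasurendra \cite{D1,D2}; we rely on the account of these two preprints given by
Nguyen \cite{Ng}, who treats other convex penalties. For bounded $k$ our theorem is a
version of those results, and we claim no novelty for that case. We use several of
their ideas: screening by the distance to the kink, a symmetric prior spread over many
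scales, and the reduction to one stream of observations of Lee and Valiant \cite{LV}.

Treating the inputs one at a time multiplies the cost by $k$. What is new here is the
exact dependence on $k$. It comes from a conflict that is absent for a single
expectation. To estimate the index of $X_i$ one must repeat some values of $X_i$ many
times. Through interactions, these repetitions bias the information that the same runs
give on the other inputs. Proposition \ref{prop:design} removes this bias by
extrapolation, at some price in runs. Proposition \ref{prop:sharing} shows that every
design has to pay this price.

Section \ref{sec:def} contains the definitions and the theorem. Section \ref{sec:rel}
expresses the indices through conditional tail probabilities. The estimators are built
in Section \ref{sec:est}, and the lower bounds are proved in Section \ref{sec:low}.

\section{Main definitions and result}\label{sec:def}

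Fix $\alpha\in\,]0,1[$. The letters $c,C$ denote positive constants that depend only on
$\alpha$, and $\asymp$ means equality up to such constants. The inputs are independent
with known laws, so we take $X=(X_1,\dots,X_k)$ uniform on $[0,1]^k$. Let
$\mathcal F_k$ be the set of Borel functions $f$ such that $Y=f(X)$ satisfies
$\E Y^2\le1$ and is not almost surely constant. With the contrast
$\psi_\alpha(y,\theta)=(y-\theta)(\alpha-\one_{y\le\theta})$, put
\[
D=\min_{\theta\in\R}\E\,\psi_\alpha(Y,\theta),\qquad
D_i=\E\Big(\min_{\theta\in\R}\E[\psi_\alpha(Y,\theta)\mid X_i]\Big).
\]
The first order QOSA index of $X_i$ is $S_i^\alpha=1-D_i/D\in[0,1]$.

A \emph{procedure} with budget $n$ evaluates $f$ at $n$ points at most, and returns
$\hat S_1,\dots,\hat S_k$. Each point may depend on a random seed and on the previous
outputs. The procedure has a \emph{fixed design} if the points depend on the seed only.
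It is \emph{$\eps$-accurate} if
\begin{equation}\label{eq:acc}
\P\big(D\,|\hat S_i-S_i^\alpha|>\eps\big)\le\tfrac14
\qquad\text{for all }f\in\mathcal F_k\text{ and all }i\le k.
\end{equation}
The weight $D$ accounts for nearly constant outputs. It only affects constants on
models whose denominator is bounded below. Let $N(\eps,k)$ be the smallest budget of an
$\eps$-accurate procedure, and $N_{\rm fix}(\eps,k)$ the smallest budget of one with a
fixed design.

\begin{theorem}\label{thm:main}
There is $\eps_0>0$, depending only on $\alpha$, such that for all $\eps\le\eps_0$ and
all $k\ge2$,
\begin{align*}
N(\eps,k)&\asymp\frac{\log(1/\eps)}{\eps^{2}}\,\min\{\sqrt k,\ \log(1/\eps)\},\\
N_{\rm fix}(\eps,k)&\asymp N(\eps,k)\,\log\Big(e+\frac{\log(1/\eps)}{\sqrt k}\Big).
\end{align*}
The lower bounds remain true if \eqref{eq:acc} is only required for models with values
in $\{0,1\}$ and with $D\ge\alpha(1-\alpha)/2$.
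\end{theorem}

\begin{remark}
The guarantee \eqref{eq:acc} is for each index separately. Taking medians over
$C\log(k/\delta)$ repetitions makes all $k$ estimates accurate together with
probability $1-\delta$. We do not claim that this extra factor is optimal.
\end{remark}

In the proofs, $L$ is an integer larger than some constant depending only on $\alpha$,
and
\begin{equation}\label{eq:par}
\gamma=2^{-L},\qquad \kappa=\min\{\sqrt k,L\},\qquad
d=\Big\lceil\frac{L}{4\kappa}\Big\rceil\le\frac{5L}{4\kappa}.
\end{equation}
Theorem \ref{thm:main} follows from Propositions \ref{prop:upper} and
\ref{prop:lower}, each applied with a suitable $\gamma\asymp\eps$.

\section{Relation between the indices and conditional tail probabilities}\label{sec:rel}

Fix $i$ and write $f(v,X_{-i})$ for the output when $X_i$ is set to $v$. Let
\[
g_y(z)=\begin{cases}\one_{z>y}-(1-\alpha)&\text{if }y\ge0,\\
\one_{z\le y}-\alpha&\text{if }y<0,\end{cases}
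\qquad \mu_i(v,y)=\E\,g_y(f(v,X_{-i})).
\]
Put $\tau=\min\{\alpha,1-\alpha\}$ and $\sigma_i(v)^2=\E f(v,X_{-i})^2$.

\begin{proposition}\label{prop:rel}
For $f\in\mathcal F_k$ we have $D_i=\E\,\psi_\alpha(Y,0)-G_i$, where
\[
G_i=\int_0^1\!\!\int_\R\mu_i(v,y)_+\,dy\,dv .
\]
Moreover $\mu_i(v,y)\le\sigma_i(v)^2/y^2-\tau$ for $y\neq0$.
\end{proposition}

\begin{proof}
For almost every $v$, the function $\theta\mapsto\E\,\psi_\alpha(f(v,X_{-i}),\theta)$
is finite and convex. Its right derivative is $\P(f(v,X_{-i})\le\theta)-\alpha$, which
equals $-\mu_i(v,\theta)$ for $\theta\ge0$ and $\mu_i(v,\theta)$ for $\theta<0$. Its
value at $0$ therefore exceeds its minimum by $\int\mu_i(v,y)_+dy$. The last assertion
is Markov's inequality.
\end{proof}

The difficulty is thus to estimate $G_1,\dots,G_k$ from the same runs.

\section{Estimation of all the indices}\label{sec:est}

We call $Z$ \emph{sub-Gaussian} if $\E e^{t(Z-\E Z)}\le e^{t^2/2}$ for all $t\in\R$.

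\subsection{A shared design}

Let $K,m,N$ be positive integers. For each input $j$ draw a \emph{list}
$V_{j,1},\dots,V_{j,K}$, all these values being independent and uniform. For
$q=1,\dots,m$ set
\[
\vartheta_q=\frac{(2q-1)\pi}{4m},\qquad \rho_q=\sin^2\vartheta_q,\qquad
c_q=\frac{(-1)^{q-1}}{m}\cot\vartheta_q .
\]
For each $q$ make a series of $\lceil2KN/\rho_q\rceil$ runs. In each run, each
coordinate $j$ is chosen independently as follows. With probability $\rho_q$ it
receives a uniform label $a\le K$ and is set to $V_{j,a}$. Otherwise it receives a
fresh uniform value.

The $t$-th \emph{observation} at $V_{i,a}$ is the function
$y\mapsto\sum_qc_q\,g_y(Y_{q,t})$, where $Y_{q,t}$ is the output of the $t$-th run of
series $q$ in which coordinate $i$ has label $a$. This is Richardson extrapolation to
$\rho=0$ from Chebyshev nodes. For the analysis we continue each series indefinitely,
so that all observations are defined. An observation is \emph{available} if it only
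involves runs that were really made.

\begin{proposition}\label{prop:design}
The design has at most $5m^2KN$ runs. For each $i$ the following holds.
\begin{enumerate}
\item With probability at least $1-mKe^{-N/4}$, the first $N$ observations at each of
$V_{i,1},\dots,V_{i,K}$ are available.
\item Given the lists, the observations for input $i$ are independent. The law of an
observation at $v$ depends only on $v$ and on the lists of the other inputs. Its value
at $y$ is sub-Gaussian, with a mean that we write $\mu_i(v,y)+b(v,y)$.
\item For all $v,y$ we have $\E\,b(v,y)^2\le K^{-m}$, the expectation being over the
lists of the other inputs.
\end{enumerate}
\end{proposition}

\begin{proof}
The numbers $1-2\rho_q$ are the zeros of the Chebyshev polynomial $T_m$. The Lagrange
basis polynomial of the node $\rho_q$ takes at $\rho=0$ the value
$1/(2\rho_qT_m'(1-2\rho_q))=c_q$. Hence $\sum_qc_q=1$ and $\sum_qc_q\rho_q^r=0$ for
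$0<r<m$. Also
\[
\sum_q\frac1{\rho_q}=\frac{2T_m'(1)}{T_m(1)}=2m^2,\qquad
\sum_qc_q^2\le\frac1{m^2}\sum_q\frac1{\rho_q}=2,\qquad
\sum_q|c_q|\rho_q\le\frac12 .
\]
The first identity gives the number of runs. In each series, the number of runs where
coordinate $i$ has label $a$ is binomial with mean at least $2N$. Chernoff's bound
gives (1).

The labels of coordinate $i$ are independent of the other coordinates, and distinct
observations for input $i$ use distinct runs. Since $g_y$ has a range of length $1$ and
$\sum c_q^2\le2$, Hoeffding's lemma gives (2).

For (3), let $\sum_Ah_A$ be the Hoeffding decomposition of
$x_{-i}\mapsto g_y(f(v,x_{-i}))$, so that $h_\emptyset=\mu_i(v,y)$. Let $\bar h_A$ be
the average of $h_A$ over the product of the lists of the inputs in $A$. The
$\bar h_A$ are orthogonal and $\E\bar h_A^2=K^{-|A|}\|h_A\|_2^2$. Given the lists, the
mean of $g_y(Y_{q,t})$ is $\sum_A\rho_q^{|A|}\bar h_A$. Therefore
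\[
b(v,y)=\sum_{|A|\ge m}\bar h_A\sum_qc_q\rho_q^{|A|}.
\]
The inner sums are at most $1/2$ in absolute value, and $\sum_A\|h_A\|_2^2\le1$.
\end{proof}

A \emph{dedicated observation} at $v$ is $y\mapsto g_y(f(v,X_{-i}))$ with a fresh
$X_{-i}$. It costs one run and satisfies (2) with $b=0$. When $k\le5m^2$ we use
dedicated observations in place of the shared design. In this way the conclusions of
Proposition \ref{prop:design} are obtained with at most
\begin{equation}\label{eq:cost}
\min\{k,5m^2\}\,KN\quad\text{runs.}
\end{equation}

\subsection{A sequential test for the sign}

Let $J\ge1$ be an integer. Given $Z_1,Z_2,\dots$, put $\Sigma_j=Z_1+\dots+Z_j$. The
\emph{test of length $J$} stops at the first index $j=\nu$ such that $\Sigma_j<4j$ or
$\Sigma_j\ge4J$. It returns $s=0$ in the first case and $s=1$ in the second. Clearly
$\nu\le J$.

\begin{proposition}\label{prop:test}
Let the $Z_j$ be independent and sub-Gaussian, with means in $[u-1,u+1]$.
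\begin{enumerate}
\item If $u\le1$, then $\P(s=1)\le e^{2(u-1)-2J}$.
\item If $u\ge0$, then $\P(s=0)\le Ce^{-2u}$.
\item If $u\le1$ or $u\ge7J$, then $\P(\nu>j)\le e^{-2j}$ for all $j\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $u\le1$, then $\E e^{2(Z_j-3)}\le e^{2(u-1)}\le1$. So
$(e^{2(\Sigma_j-3j)})_{j\ge1}$ is a supermartingale with initial mean at most
$e^{2(u-1)}$. It reaches $e^{2J}$ when $s=1$, which proves (1). For $u\ge7$ we have
$\P(s=0)\le\sum_{j\ge1}e^{-j(u-5)^2/2}$, which implies (2). Finally, $\nu>j$ forces
$4j\le\Sigma_j<4J$. If $u\le1$ this is an upward deviation of $\Sigma_j$ by at least
$2j$. If $u\ge7J$ it is a downward deviation by at least $2j$. This proves (3).
\end{proof}

\subsection{Estimation procedure}

Let $t_\ell=4^{L-\ell}$, and let $\lb$ be the largest integer with
$t_{\lb}\ge24L/\tau^2$. Then $L/2\le\lb<L$ and $t_{\lb}\le CL$. For $1\le\ell<\lb$ put
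\[
K_\ell=4^\ell,\qquad J_\ell=1+\lceil\log\ell\rceil,\qquad
r_\ell=2+\lceil2\log_+(\ell/d)\rceil ,
\]
and put $K_{\lb}=4^L$ and $J_{\lb}=r_{\lb}=1$. Let $\mathcal I$ be the partition of
$[-2^L,2^L[$ into intervals with endpoints $0,\pm1,\pm2,\pm4,\dots,\pm2^L$. The
procedure has four steps.

\begin{enumerate}
\item For each input and each $\ell\le\lb$, draw a \emph{group} of $K_\ell$ uniform
values. To each value $v$ attach independent thresholds $U_I$, uniform on $I$, for
$I\in\mathcal I$.

\item For each $\ell\le\lb$, perform \emph{stage} $\ell$. This is the design of
Proposition \ref{prop:design}, at the cost \eqref{eq:cost}, with
$m=\lceil4L/\ell\rceil$ and $N=(r_\ell+1)t_\ell$. The list of each input consists of
its groups $\ell$ and $\ell-1$, group $0$ being empty. Split the $N$ observations at
each value into $r_\ell+1$ batches of size $t_\ell$.

\item For each value $v$ of stage $\ell$ and each of its thresholds $y$, let
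$\hat\mu_\ell(v,y)$ be the mean at $y$ of the first batch. Apply the test of length
$J_\ell$ to the means at $y$ of the other batches, multiplied by $\sqrt{t_\ell}$. If
the test needs more than $r_\ell$ batches, supply \emph{extra} batches of $t_\ell$
fresh dedicated observations. Call the result $s_\ell(v,y)$, and set $s_{\lb+1}=0$.

\item For each input $i$, compute from its own groups
\begin{equation}\label{eq:est}
\hat G_i=\sum_{\ell=1}^{\lb}\frac1{K_\ell}\sum_{v\in\text{group }\ell}\
\sum_{I\in\mathcal I}|I|\,\hat\mu_\ell(v,U_I)
\big(s_\ell(v,U_I)-s_{\ell+1}(v,U_I)\big).
\end{equation}
\end{enumerate}

Each input is allowed $C_0d\gamma^{-2}$ extra runs, where $C_0$ is chosen below. If
input $i$ needs more, or if one of its observations is not available, we set
$\hat G_i=0$. The \emph{fixed version} of the procedure takes $r_\ell=J_\ell$ for all
$\ell$. It never needs extra batches, so it has a fixed design.

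Finally we draw $\gamma^{-2}$ independent copies of $Y$. Let $\hat\varphi(\theta)$ be
their empirical mean of $\psi_\alpha(Y,\theta)$, and put
\[
\hat D=\min_{|\theta|\le\tau^{-1/2}}\hat\varphi(\theta),\qquad
\hat D_i=\hat\varphi(0)-\hat G_i .
\]
The estimate $\hat S_i$ is the projection of $1-\hat D_i/\hat D$ onto $[0,1]$, or $0$
if $\hat D=0$.

\begin{proposition}[Upper bounds]\label{prop:upper}
Both versions of the procedure are $C\gamma$-accurate. The first has budget at most
$C\gamma^{-2}L\kappa$. The fixed version has budget at most
$C\gamma^{-2}L\kappa\log(ed)$.
\end{proposition}

\begin{proof}
\emph{Budget.} Stage $\lb$ costs at most $CL\gamma^{-2}$. For $\ell<\lb$ we have
$K_\ell t_\ell=\gamma^{-2}$, so by \eqref{eq:cost} the other stages cost at most
\[
C\gamma^{-2}\sum_{\ell<\lb}\min\Big\{\kappa^2,\frac{L^2}{\ell^2}\Big\}r_\ell
\le C\gamma^{-2}\Big(\kappa^2d+\frac{L^2}d\Big)\le C\gamma^{-2}L\kappa .
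\]
Since $J_\ell\le r_\ell+\log d$, the fixed version costs at most $C\log(ed)$ times this
bound. Note that $r_\ell\ge J_\ell$ for $\ell\ge d^2$. If $d=1$ there are thus no extra
runs. If $d\ge2$, then $k=\kappa^2$ and there are at most
$C_0kd\gamma^{-2}\le C\gamma^{-2}L\kappa$ of them.

\emph{Reduction to active pairs.} Fix $i$ and drop it from $\mu_i$ and $\sigma_i$. Let
$\mathcal O$ denote the lists of all the other inputs. Let $b_\ell(v,y)$ be the bias of
stage $\ell$. It is a function of $\mathcal O$, and $\E b_\ell(v,y)^2\le\gamma^8$. Call
a pair $(v,y)$ \emph{good} if $|b_\ell(v,y)|\le\gamma^2$ for all $\ell$. Call it
\emph{active} if it is good and $\mu(v,y)>-\tau/2$. We analyse the tests as if
observations and extra runs were unlimited. Let $\tilde G$ be the resulting sum
\eqref{eq:est}, restricted to the active pairs $(v,U_I)$.

A given pair fails to be good with probability at most $L\gamma^4$. Input $i$ draws at
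most $CL\gamma^{-2}$ pairs, independently of $\mathcal O$. A test at a good inactive
pair returns $0$ after one batch, except with probability
$e^{-\tau^2t_\ell/8}\le e^{-3L}$. By Proposition \ref{prop:design}(1) and a union
bound, the following event has probability tending to $1$ as $L\to\infty$, uniformly in
$k$ and $f$: all observations for input $i$ are available, all its pairs are good, and
all its tests at inactive pairs return $0$ after one batch. On this event
$\hat G_i=\tilde G$, unless the active pairs exceed the allowance of extra runs.

By Proposition \ref{prop:rel}, an active pair has $|y|\le\sigma(v)\sqrt{2/\tau}$. The
intervals of $\mathcal I$ that meet this range have total length at most
\[
w(v)=2+4\sigma(v)\sqrt{2/\tau},\qquad\text{and}\qquad\int_0^1w(v)^2dv\le C .
\]
Their number is also at most $w(v)$.

\emph{One active pair.} Condition on $\mathcal O$ and fix an active pair $(v,y)$.
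Proposition \ref{prop:test} applies at stage $\ell$ with
$u_\ell=\sqrt{t_\ell}\,\mu(v,y)$, and $u_{\ell+1}=u_\ell/2$. Let $\nu_\ell$ be the
number of batches used by the test, and let $p_\ell=\P(s_\ell=1)$. The law of
$(s_\ell,\nu_\ell)$ is the same whether $v$ belongs to group $\ell$ or to group
$\ell-1$. We claim that
\begin{gather}
|\mu p_1-\mu_+|\le C\gamma,\label{eq:B}\\
\sum_{\ell<\lb}(1+u_\ell^2)\,\P(s_\ell\ne s_{\ell+1})\le C,\label{eq:A}\\
\sum_{\ell<\lb}\E(\nu_\ell-r_\ell)_+\le Cd.\label{eq:C}
\end{gather}
Since $\mu=2\gamma u_1$, \eqref{eq:B} follows from Proposition \ref{prop:test}(1) and
(2).

For \eqref{eq:A}, first let $u_\ell\le1$. Then
$\P(s_\ell\ne s_{\ell+1})\le p_\ell+p_{\ell+1}\le2e^{u_\ell}$, with an additional
factor $\ell^{-2}$ unless $\ell=\lb-1$. These terms have a bounded sum. If $u_\ell>1$,
then $\P(s_\ell\ne s_{\ell+1})\le(1-p_\ell)+(1-p_{\ell+1})\le Ce^{-u_\ell}$. These
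terms have a bounded sum because the $u_\ell$ form a geometric sequence.

The left side of \eqref{eq:C} vanishes in the fixed version. In the first version only
$\ell<d^2$ contributes. If $u_\ell\notin\,]1,7J_\ell[$, Proposition \ref{prop:test}(3)
bounds the term by $2e^{-2r_\ell}\le\min\{1,(d/\ell)^4\}$. Put $J=2+2\log d$. The
remaining indices satisfy $1<u_\ell<7J$, so there are at most $1+\log_2(7J)$ of them,
and each contributes at most $J$. This proves \eqref{eq:C}.

\emph{Extra runs.} Stage $\ell<\lb$ has at most $2K_\ell$ values, and stage $\lb$ needs
no extra batch. By \eqref{eq:C}, the active pairs need at most
$Cd\gamma^{-2}\int w\le Cd\gamma^{-2}$ extra runs in expectation. We choose $C_0$ so
that the allowance is exceeded with probability at most $1/20$.

\emph{Bias and variance.} Given $\mathcal O$ and the pair, $\hat\mu_\ell$ is
independent of the tests. With $p_{\lb+1}=0$, the conditional mean
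$\E(\tilde G\mid\mathcal O)$ is therefore the integral of
\[
\sum_\ell(\mu+b_\ell)(p_\ell-p_{\ell+1})=\mu p_1+O(L\gamma^2)
\]
over the active pairs with $|y|\le2^L$. Good inactive pairs contribute nothing to
$G_i$. The pairs with $|y|>2^L$ contribute at most $2\gamma$, by Proposition
\ref{prop:rel}. The pairs with $|y|\le2^L$ that are not good have expected measure at
most $2L\gamma^3$. So \eqref{eq:B} gives $\E|\E(\tilde G\mid\mathcal O)-G_i|\le C\gamma$.

Given $\mathcal O$, distinct values $v$ give independent terms in $\tilde G$. For
$\ell<\lb$ we have $\E\hat\mu_\ell^2/K_\ell\le3\gamma^2(1+u_\ell^2)$, and
$\E\hat\mu_{\lb}^2/K_{\lb}\le C\gamma^2$. The Cauchy--Schwarz inequality in the sum
over $I$, followed by \eqref{eq:A}, gives
\[
\var(\tilde G\mid\mathcal O)\le\iint_{\rm active}w(v)
\sum_\ell\frac{\E\hat\mu_\ell^2}{K_\ell}\,\P(s_\ell\ne s_{\ell+1})\,dy\,dv
\le C\gamma^2\int_0^1w(v)^2dv .
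\]
Hence $|\hat G_i-G_i|\le C\gamma$ with probability at least $7/8$.

\emph{The ratio.} By Markov's inequality, $\varphi(\theta)=\E\,\psi_\alpha(Y,\theta)$
has a minimizer with $|\theta|\le\tau^{-1/2}$. On this interval
\[
|\hat\varphi-\varphi|\le|\hat\varphi(0)-\varphi(0)|
+\int_{|y|\le\tau^{-1/2}}|\hat F(y)-F(y)|\,dy ,
\]
where $F$ and $\hat F$ are the true and empirical distribution functions of $Y$. The
right side has expectation at most $C\gamma$. Finally, $1-\hat S_i$ minimizes
$|\hat Dx-\hat D_i|$ over $x\in[0,1]$. Comparing with $x=D_i/D$ gives
$D|\hat S_i-S_i^\alpha|\le2|\hat D-D|+2|\hat D_i-D_i|$, which is at most $C\gamma$ with
probability at least $3/4$.
\end{proof}

\section{Lower bounds}\label{sec:low}

A procedure for $k$ inputs also works for models that depend on fewer inputs. In this
section we may therefore assume $2\le k\le L^2$, so that $\kappa=\sqrt k$.

\subsection{A random model}

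Let $\beta_j=2^j\gamma$ for $j=1,\dots,d$, and let $\beta=\beta_d$. By \eqref{eq:par},
$\beta^2\le4\gamma^{3/2}$ and $k\beta\le1$. Let $\chi_j$ be the uniform law on
$\{-\beta_j,\beta_j\}$. As in \cite{D2,Ng}, we use two multiscale priors,
\[
\pi_0=\frac12\delta_0+\frac1{2d}\sum_{j=1}^d\chi_j,\qquad
\pi_1=\pi_0+\frac1{2d}\sum_{j=1}^d2^{-j}(\chi_j-\delta_0).
\]
Their first absolute moments differ by $\gamma/2$, and $\pi_1(\{0\})\ge1/4$.

Cut each axis into $M$ equal intervals, where $M$ will be very large. For a cell
$x\in\{1,\dots,M\}^k$ put
\[
H(x)=\sum_{j=1}^k\theta_{j,x_j}+\sum_{|A|\ge2}a_{|A|}\,\xi_{A,x_A}+\zeta_x,
\qquad a_s^2=2^{-s}\binom ks^{-1},
\]
where $A$ runs over subsets of $\{1,\dots,k\}$. All the variables $\theta,\xi,\zeta$
are independent, and the $\xi$ and $\zeta$ are standard normal. Under $\P_0$ all the
$\theta_{j,v}$ have law $\pi_0$. Under $\P_i$, $1\le i\le k$, the $\theta_{i,v}$ have
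law $\pi_1$ and the others have law $\pi_0$.

The distribution function $\Psi$ of $H(x)-\theta_{i,x_i}$ is the same under $\P_0$ and
$\P_i$, and does not depend on $i$ or $x$. Let $z=\Psi^{-1}(\alpha)$. Our model is the
function $f$ equal to $\one_{H(x)>z}$ on the cell $x$. Once $H$ is drawn, $f$ is an
ordinary deterministic function.

\begin{proposition}\label{prop:gap}
There are numbers $s_0,s_1$ with $s_1-s_0\ge c\gamma$ such that, as $M\to\infty$,
$S_i^\alpha\to s_0$ in $\P_0$-probability and $S_i^\alpha\to s_1$ in
$\P_i$-probability. Under both laws, $D\ge\alpha(1-\alpha)/2$ with probability tending
to $1$.
\end{proposition}

\begin{proof}
For an output in $\{0,1\}$ which vanishes with probability $q$, the minimal contrast is
\[
\phi(q)=\min\{\alpha(1-q),(1-\alpha)q\}
=\alpha(1-\alpha)+(\tfrac12-\alpha)(q-\alpha)-\tfrac12|q-\alpha| .
\]
Let $q_v$ be the proportion of cells with $f=0$ among those with $x_i=v$. Given
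$\theta_{i,v}$, the values of $H$ at two such cells are independent if the cells differ
in all other coordinates. So $q_v$ has conditional mean $\Psi(z-\theta_{i,v})$ and
conditional variance at most $k/M$. Now $D_i=M^{-1}\sum_v\phi(q_v)$ and
$D=\phi(M^{-1}\sum_vq_v)$. Hence $D_i\to\E\,\phi(\Psi(z-\theta))$ and
$D\to\phi(\E\,\Psi(z-\theta))$, where $\theta$ has law $\pi_0$ or $\pi_1$.

The law $\Psi$ is that of a centred normal variable with variance in $[1,3/2]$, plus an
independent variable bounded by $1$. Thus $\Psi'(z)\ge c$ and $|\Psi''|\le C$. As
$\theta$ is symmetric, the two limits are
\[
\alpha(1-\alpha)-\tfrac12\Psi'(z)\,\E|\theta|+O(\beta^2)
\qquad\text{and}\qquad\alpha(1-\alpha)+O(\beta^2).
\]
The result follows since $\beta^2\le4\gamma^{3/2}$.
\end{proof}

\subsection{How much the inputs can share}

Consider a set of at most $n$ distinct cells, which we call \emph{visited}. In the
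\emph{slice} $\{x:x_i=v\}$, the effect $\theta_{i,v}$ is seen through the Gaussian
noise
\begin{equation}\label{eq:noise}
\sum_{A\ni i,\ |A|\ge2}a_{|A|}\,\xi_{A,x_A}+\zeta_x .
\end{equation}
Let $\Gamma$ be the covariance matrix of this noise at the visited cells of the slice.
The \emph{precision} of the slice is $\lambda_{i,v}=\one^T\Gamma^{-1}\one$, or $0$ if
the slice is not visited. Let $\Lambda_i(h)$ be the sum of the $2^h$ largest numbers
among $\lambda_{i,1},\dots,\lambda_{i,M}$, or of all of them if $2^h\ge M$.

Without interactions, $\lambda_{i,v}$ would be the number of visited cells in the
slice, and a design on few values could give $\Lambda_i(h)=n$ for all $i$ together. The
next inequality is the main step of the lower bound. It is deterministic, so it applies
however the cells were chosen.

\begin{proposition}\label{prop:sharing}
If $n\ge4^L$, then for every set of at most $n$ cells and every integer $h\ge1$,
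\[
\frac1k\sum_{i=1}^k\Lambda_i(h)\le n\Big(\frac2k+\frac{256\,h^2}{L^2}\Big).
\]
\end{proposition}

\begin{proof}
We have $\Gamma=\mathrm{Id}+\Phi\Phi^T$ for the following matrix $\Phi$. Its rows are
the visited cells $x$ of the slice. Its columns are the pairs $(A,w)$, where $A$ is a
nonempty set of inputs other than $i$ and $w\in\{1,\dots,M\}^A$. Its entries are
$a_{|A|+1}\one_{x_A=w}$. The ridge regression identity reads
\begin{equation}\label{eq:ridge}
\lambda_{i,v}=\min_\eta\big\{\|\one-\Phi\eta\|^2+\|\eta\|^2\big\}.
\end{equation}
Taking $\eta=0$ gives $\Lambda_i(h)\le n$, which suffices if $16h>L$. Otherwise put
$m=\lfloor L/(16h)\rfloor\ge1$ and $K=2^h$. Let $Q_j$ be the set of at most $K$ values
that are counted in $\Lambda_j(h)$, and let
\[
\rho_i(x)=\frac1{k-1}\sum_{j\ne i}\one_{x_j\in Q_j}.
\]

We first show that the interactions can imitate any polynomial of low degree in
$\rho_i$ that vanishes at $0$. For $r\ge1$, let $p_r(A)$ be the probability that $r$
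independent uniform draws among the inputs other than $i$ form the set $A$. Then
$\rho_i(x)^r=\sum_Ap_r(A)\prod_{j\in A}\one_{x_j\in Q_j}$. So $\rho_i^r=\Phi\eta^{(r)}$,
where $\eta^{(r)}_{A,w}=p_r(A)/a_{|A|+1}$ for $w\in\prod_{j\in A}Q_j$, and
$\eta^{(r)}_{A,w}=0$ otherwise. By symmetry $p_r(A)\le\binom{k-1}{|A|}^{-1}$, and
therefore
\begin{equation}\label{eq:norm}
\|\eta^{(r)}\|^2\le\sum_Ap_r(A)\,K^{|A|}\,2^{|A|+1}\frac{k}{|A|+1}\le k(2K)^r .
\end{equation}

Now take the polynomial
\[
P(\rho)=\frac1{2m+1}\sum_{j=-m}^mT_{|j|}(1-2\rho),\qquad\text{so that}\quad
P(\sin^2\vartheta)=\frac{\sin((2m+1)\vartheta)}{(2m+1)\sin\vartheta}.
\]
It has degree $m$ and $P(0)=1$. On $[0,1]$ it satisfies $|P|\le1$ and
$\rho P(\rho)^2\le(2m+1)^{-2}$. By the Chebyshev recurrence, the absolute values of its
coefficients sum to at most $7^m$. Hence \eqref{eq:norm} gives $1-P(\rho_i)=\Phi\eta$
with $\|\eta\|^2\le k(98K)^m$. Inserting this $\eta$ in \eqref{eq:ridge} and summing
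over $v\in Q_i$, we get
\[
\Lambda_i(h)\le\sum_{x\text{ visited}}\one_{x_i\in Q_i}P(\rho_i(x))^2+kK(98K)^m .
\]
If a cell $x$ has exactly $r\ge1$ coordinates with $x_j\in Q_j$, then
\[
\sum_{i=1}^k\one_{x_i\in Q_i}P(\rho_i(x))^2=r\,P\Big(\frac{r-1}{k-1}\Big)^2
\le1+\frac{k-1}{(2m+1)^2}.
\]
It follows that
\[
\frac1k\sum_i\Lambda_i(h)\le\frac nk+\frac n{(2m+1)^2}+kK(98K)^m .
\]
Finally $2m+1\ge L/(16h)$, and $kK(98K)^m\le k2^{9mh}\le k2^L\le n/k$ because
$k^2\le L^4\le2^L$.
\end{proof}

\subsection{The information on one input}

Run a procedure on the random model and fix $i$. Let $\mathcal G_i$ be generated by the
seed, the $\theta_{j,v}$ with $j\ne i$, and the $\xi_{A,w}$ with $i\notin A$. The
\emph{record} consists of $\mathcal G_i$ and of the values of $H$ at the visited cells.
It determines everything the procedure does. Let $\KL_i$ be the Kullback--Leibler
divergence of its law under $\P_0$ with respect to its law under $\P_i$. Put
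\[
\omega(t)=t\min\{1,\beta^2t\},\qquad
d'=\begin{cases}d\log(ed)&\text{for a fixed design,}\\ d&\text{otherwise.}\end{cases}
\]
The next bound is a Gaussian counterpart of \cite[Lemmas 2 and 3]{Ng}. It matters below
that $\omega$ is quadratic near $0$, also for adaptive procedures.

\begin{proposition}\label{prop:info}
We have $\displaystyle\KL_i\le C\frac{\gamma^2}{d'}\,\E_0\sum_v\omega(\lambda_{i,v})$.
\end{proposition}

\begin{proof}
Given $\mathcal G_i$, a visit to a new cell of slice $v$ reveals $\theta_{i,v}$ plus
the noise \eqref{eq:noise}, and distinct slices are independent. Let $O_v$ be the
vector of these observations and let $B_v=\one^T\Gamma^{-1}O_v$. Multiplying the
successive conditional densities shows that the likelihood ratio of $(\theta_{i,v})_v$
against $0$ is
\[
\prod_v\exp\big(\theta_{i,v}B_v-\theta_{i,v}^2\lambda_{i,v}/2\big),
\]
whether or not the visits are adaptive.

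Fix $v$, write $B=B_v$ and $\lambda=\lambda_{i,v}$, and put
$Z_j=\cosh(\beta_jB)e^{-\beta_j^2\lambda/2}$. The averages of the factor of slice $v$
under $\pi_0$ and $\pi_1$ are
\[
R_0=\frac12+\frac1{2d}\sum_jZ_j,\qquad
R_1=R_0+\frac\gamma{2d}\sum_j\frac{Z_j-1}{\beta_j}\ \ge\ \frac14+\frac1{2d}\sum_jZ_j .
\]
Then $\KL_i$ is the sum over $v$ of $\E_0\log(R_0/R_1)$. Let $\P_\circ$ be $\P_0$
conditioned on $\theta_{i,v}=0$, so that $\P_\circ\le2\P_0$. The law of the record
under $\P_0$ has density $R_0$ with respect to its law under $\P_\circ$, and
$\E_\circ R_0=\E_\circ R_1=1$. From $\log x\le x-1$ we get
\[
\E_0\log(R_0/R_1)\le\E_\circ\big[(R_1-R_0)^2/R_1\big].
\]
Let $u\ge2$. We split the sum in $R_1-R_0$ according to whether $Z_j\le u$, and apply
the Cauchy--Schwarz inequality to the second part:
\begin{equation}\label{eq:split}
\frac{(R_1-R_0)^2}{R_1}\le
\frac{2\gamma^2}{d^2}\Big(\sum_{j:Z_j\le u}\frac{|Z_j-1|}{\beta_j}\Big)^2
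+\frac{\gamma^2}d\sum_j\frac{Z_j\one_{Z_j>u}}{\beta_j^2}.
\end{equation}
It suffices to bound the $\P_\circ$-expectation of each term by
$C\gamma^2\E_\circ\omega(\lambda)/d'$.

By Gram--Schmidt orthogonalization, each visit adds a predictable nonnegative amount to
$\lambda$. Under $\P_\circ$ it adds to $B$ a conditionally centred normal variable with
that variance. Interpolating these increments by Brownian paths, we view $B$ as the
final value of a continuous martingale, started at $0$, with total quadratic variation
$\lambda\le n$. Let $B^*$ be its maximal absolute value. The Burkholder--Davis--Gundy
inequality for moderate functions \cite[Ch.~IV, \S4]{RY} states that
$\E F(W^*)\le C_F\,\E F(\langle W\rangle_\infty^{1/2})$ for every continuous martingale
$W$ started at $0$, if $F$ is continuous and increasing, $F(0)=0$ and $F(2x)/F(x)$ is
bounded. With $F(x)=\min\{x^2,x^4\}$, applied to $\beta$ times our martingale, it gives
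\begin{equation}\label{eq:bdg}
\E_\circ\,\omega\big((B^*)^2\big)\le C\,\E_\circ\,\omega(\lambda).
\end{equation}

\emph{First term.} Let $\varrho^2=B^2+\lambda$. If $\beta_j\varrho\le1$, then
$|Z_j-1|\le\beta_j^2\varrho^2$. So the sum in the first term of \eqref{eq:split} is at
most
\[
u\sum_j\min\{\beta_j^{-1},\beta_j\varrho^2\}\le4u\min\{\varrho,\beta\varrho^2\}
=4u\,\omega(\varrho^2)^{1/2}.
\]
Since $\omega(\varrho^2)\le4\omega(B^2)+4\omega(\lambda)$, \eqref{eq:bdg} bounds the
expectation of the first term by $C\gamma^2u^2d^{-2}\E_\circ\omega(\lambda)$. This is
enough as long as $u\le2d^{1/4}$.

\emph{Second term, general procedure.} Take $u=2$. The variable $Z_j$ is the final
value of a positive continuous martingale started at $1$. Stop it when it reaches $2$.
As $\cosh1<2$, we get $\E_\circ[Z_j\one_{Z_j>2}]\le2\P_\circ(\beta_jB^*\ge1)$. Moreover
$\sum_j\beta_j^{-2}\one_{\beta_jB^*\ge1}\le2\omega((B^*)^2)$, and \eqref{eq:bdg}
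concludes.

\emph{Second term, fixed design.} Take $u=2d^{1/4}$ and condition on the seed, so that
$\lambda$ is constant. Then $\E_\circ[Z_j\one_{Z_j>u}]$ is the probability that $Z_j>u$
when $B$ is normal with mean $\beta_j\lambda$ and variance $\lambda$. With
$x_j=\beta_j^2\lambda$ and $\mathcal N$ standard normal, it is at most
\[
\P\big(x_j+\sqrt{x_j}\,|\mathcal N|>\log u\big)\le C\min\{1,(x_j/\log u)^2\}.
\]
Here we used the fourth moment of $\mathcal N$ when $x_j\le\frac12\log u$. Dividing by
$\beta_j^2$ and summing over $j$ gives at most
$C\omega(\lambda/\log u)\le C\omega(\lambda)/\log(ed)$.
\end{proof}

\subsection{The number of runs}

\begin{proposition}[Lower bounds]\label{prop:lower}
There is $c_0>0$, depending only on $\alpha$, with the following property. Suppose that
a procedure satisfies \eqref{eq:acc} with $\eps=c_0\gamma$ for all models with values
in $\{0,1\}$ and $D\ge\alpha(1-\alpha)/2$. Then its budget is at least
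$c\gamma^{-2}L\kappa$. If it has a fixed design, its budget is at least
$c\gamma^{-2}L\kappa\log(ed)$.
\end{proposition}

\begin{proof}
Let $n$ be the maximum of the budget and $4^L$. Put
\[
\Xi_i=\sum_{s\ge1}s^{-4}\Lambda_i(sd),\qquad \bar n=7000\,n/k .
\]
By Proposition \ref{prop:sharing} and \eqref{eq:par}, we always have
$k^{-1}\sum_i\Lambda_i(sd)\le402s^2n/k$, and hence $k^{-1}\sum_i\Xi_i\le\bar n/10$. So
some input $i$ satisfies $\P_0(\Xi_i>\bar n)\le1/10$.

The quantity $\Xi_i$ depends only on the set of visited cells. By \eqref{eq:ridge} it
does not decrease when a cell is added. Stop the procedure just before any visit that
would make $\Xi_i>\bar n$. A fixed design remains fixed under this change. Decide in
favour of $\P_i$ if the procedure is stopped in this way or if
$\hat S_i>(s_0+s_1)/2$, and in favour of $\P_0$ otherwise.

If $c_0$ is small enough, Proposition \ref{prop:gap} shows that the two error
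probabilities sum to at most $\frac1{10}+\frac14+\frac14+o(1)$ as $M\to\infty$. By
symmetry the $o(1)$ does not depend on $i$. Fix $M$ so that the sum is at most $2/3$.
Pinsker's inequality then gives $\KL_i\ge2/9$ for the stopped procedure.

For the stopped procedure, $\Lambda_i(sd)\le s^4\bar n$ for all $s\ge1$. Arrange the
$\lambda_{i,v}$ in decreasing order. The first $2^{3d}$ sum to at most $81\bar n$.
Those with rank in $]2^{sd},2^{(s+1)d}]$ are each at most $s^4\bar n2^{-sd}$, and they
sum to at most $(s+1)^4\bar n$. As $\beta^2=4^d\gamma^2$,
\[
\sum_v\omega(\lambda_{i,v})\le81\bar n+\beta^2\bar n^2\sum_{s\ge3}(s+1)^82^{-sd}
\le C\big(\bar n+\gamma^2\bar n^22^{-d}\big).
\]
Put $x=\gamma^2\bar n/d'$. Since $d'2^{-d}\le C$, Proposition \ref{prop:info} yields
$2/9\le C(x+x^2)$. Thus $x\ge c$, that is,
\[
n\ge c\,kd'\gamma^{-2}.
\]
Now $kd\ge L\kappa/4$. For large $L$ the right side therefore exceeds $4^L$, so $n$ is
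the budget itself, and both bounds follow.
\end{proof}

\begin{remark}
The output is assumed continuous in \cite{MN}. The lower bounds also hold under this
restriction. Replace $f$ by $\frac12f+\eta(x_1+x_2)$, where $x_1,x_2\in[0,1]$ are the
first two inputs and $\eta>0$ is much smaller than $\gamma$. The law of $Y$ given any
one input is then continuous. The added term is known, so it carries no information,
and it changes $D$ and the indices of $\frac12f$ by $O(\eta)$.
\end{remark}

\section{Conclusion}

For independent inputs of known law, a fixed level $\alpha$ and $\E Y^2\le1$, we have
found the worst-case cost of estimating every first order QOSA index from common runs,
up to constants that do not depend on $k$ or $\eps$. Like the estimator of \cite{MN}, a
single fixed design of $n$ runs can serve any number of inputs. The best accuracy that
it can guarantee uniformly in $k$ is of order $(\log n)/\sqrt n$, and adaptive designs
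do no better. Adaptivity saves an unbounded factor exactly when $k=o(\log^2(1/\eps))$.

Our constants are large, and we make no claim about practical sample sizes. The lower
bounds use irregular models and do not exclude the rate $n^{-1/2}$ under smoothness
assumptions. The dependence on $\alpha$ near $0$ and $1$, and the exact cost of
controlling the largest of the $k$ errors, are not settled here.

\end{document}
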